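# Proximal Smoothness and the Tube Formula in Hilbert Space

Claude

*Autonomous unpublished manuscript*

A closed subset $X$ of a real Hilbert space is *proximally smooth of radius* $r$ when its distance function $d_X$ is $C^1$ wherever $0<d_X<r$. In $\mathbb R^n$ such sets obey Federer's tube formula, which defines their curvature measures. We prove a tube formula in Hilbert space, with Gaussian tube measures $T_\lambda$ in place of volume. Let $X$ be a compact set on which the isonormal Gaussian process is continuous. Then $X$ is proximally smooth of radius $r$ and of Hausdorff dimension at most $m$ if and only if $T_\lambda$ is a polynomial of degree at most $m$ in $\lambda$, up to a total variation error $O(e^{-r'^2\lambda^2/2})$ for every $r'\in(0,r)$. Thus every compact proximally smooth set of finite dimension has curvature measures, even if it lies in no finite dimensional $C^1$ submanifold. They satisfy the Gauss–Bonnet formula and an exact Gaussian kinematic formula for the Euler characteristic. For centered unit variance Gaussian processes indexed by such sets, we obtain the Taylor–Adler formula at almost every level and the Taylor–Takemura–Adler approximation of the tail of the maximum. No stratification of the index set and no smoothness of the sample paths is assumed.

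*Keywords:* Hilbert space, proximal smoothness, positive reach, tube formula, curvature measures, Gaussian process, Euler characteristic.

*2020 Mathematics Subject Classification:* 49J52, 53C65, 60G15.

## 1. Introduction

Federer's theory of sets with positive reach [7] has two parts. The first describes the distance function, the metric projection and the normal cones. Clarke, Stern and Wolenski [5] developed this part in Hilbert space under the name of proximal smoothness; see also [12], [14]. The second part concerns measure. If $X\subset\mathbb R^n$ is compact and proximally smooth of radius $r$, there are signed measures $\Phi_k(X,\cdot)$ such that

$$\operatorname{vol}\{z: d_X(z)\le t,\ \operatorname{proj}_X(z)\in B\}=\sum_{k=0}^n \kappa_{n-k}\,t^{n-k}\,\Phi_k(X,B),\qquad 0<t<r,\tag{1.1}$$

where $\kappa_j$ is the volume of the unit $j$-ball. The purpose of this article is to carry the second part to Hilbert space, where there is no Lebesgue measure.

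A Gaussian weight removes $n$ from the problem. Let $\xi$ be a standard Gaussian vector, and let $x_\lambda$ maximize $f(x)=\langle\xi,x\rangle-\lambda|x|^2/2$ over $X$. Then

$$\Big(\frac{\lambda}{\sqrt{2\pi}}\Big)^n\int 1_B(\operatorname{proj}_X z)\,e^{-\lambda^2d_X(z)^2/2}\,dz=\mathbb E\big[1_B(x_\lambda)\,e^{\lambda f(x_\lambda)}\big].\tag{1.2}$$

The right side makes sense in Hilbert space. If we also record the normal vector $\xi-\lambda x_\lambda$, it defines the *Gaussian tube measure* $T_\lambda$. Our main result, Theorem 4.1, applies to compact sets on which the Gaussian process is continuous. It says that $T_\lambda$ is a polynomial up to a Gaussian error precisely when $X$ is proximally smooth and of finite dimension. The degree gives the dimension, the error exponent gives the radius, and the coefficients give the curvature measures.

Two cases of the Hilbert space problem have long been studied. For convex sets, the total mass in (1.2) is the Wills functional in the form of Hadwiger [9]. Chevet [4] studied its coefficients in infinite dimensions, and its Gaussian representation is due to Tsirelson [19]; see also Vitale [20]. For smooth Gaussian fields, the tube method of Sun [15] and of Takemura and Kuriki [16] is complemented by the Euler characteristic formula of Taylor and Adler [17] and the error bound of Taylor, Takemura and Adler [18]; see [1], [2]. These are the results closest to ours. They require a piecewise smooth index set, $C^2$ sample paths and nondegeneracy conditions. From [18] we take the idea of bounding the error by counting critical points that are not global maxima. In $\mathbb R^n$, the converse of the local Steiner formula goes back to Heveling, Hug and Last [10].

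The article is arranged as follows. Section 2 collects background. Section 3 proves an estimate in $\mathbb R^n$ whose constants do not depend on $n$, and an approximation theorem that nearly preserves the radius while keeping the dimension bounded. Section 4 contains the tube formula and its converse. Section 5 treats Euler characteristics and Gaussian maxima. All sets are compact, and we do not construct curvature measures for sets of infinite dimension.

An example may show where the difficulty lies. In $\ell^2$, attach to the segment $[0,1]e_0$ the lenses $\{te_0+ue_j: 0\le t\le1,\ |u|\le a_j(t)\}$, $j\ge1$. Here the $a_j\ge0$ are smooth bumps on disjoint intervals, with $\max|a_j''|=1$. This set is compact, two dimensional and proximally smooth. It has infinitely many mutually orthogonal tangent directions, and the Gaussian process has unbounded second derivatives along its edges. If we keep only $n$ lenses, a typical Gaussian normal vector has length $\sqrt n$. Hence (1.2) is dominated by points far outside the tube in which (1.1) holds. We shall see that, at each point, only boundedly many components of the normal vector affect the curvature. Morse theory then controls all the small scales at once.

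## 2. Preliminaries

A compact set spans a separable subspace, so we take $H=\ell^2$. Throughout, $X\subset H$ is nonempty and compact, $\dim X$ is its Hausdorff dimension, and $N(x)$ is its proximal normal cone at $x$. The norm of a signed measure is its total variation.

By [5, Theorems 4.1 and 4.11], the following are equivalent: $X$ is proximally smooth of radius $r$; every point at distance less than $r$ from $X$ has a unique closest point; and

$$\langle\nu,y-x\rangle\le\frac{|\nu|}{2r}|y-x|^2\qquad\forall x,y\in X,\ \nu\in N(x).\tag{2.1}$$

In this case the projection $p=p_X$ is locally Lipschitz on $\{d_X<r\}$, with rank $2$ on $\{d_X\le r/2\}$. Moreover $\nabla d_X^2(z)=2(z-p(z))$ there, and $p(x+\nu)=x$ if $\nu\in N(x)$ and $|\nu|<r$. The cone $N(x)$ is polar to the tangent cone, and every tangent vector $\tau$ satisfies $d_X(x+t\tau)=o(t)$ as $t\downarrow0$. See [5], [12].

Let $E_x$ be the closed span of the tangent cone, and $\Pi_x$ the orthogonal projection onto it. Then $\dim X=\sup_x\dim E_x$ by [14, Theorem 4.9]. Also $N(x)=(N(x)\cap E_x)\oplus E_x^\perp$, so (2.1) gives

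$$|(I-\Pi_x)(y-x)|\le|y-x|^2/(2r)\qquad\forall x,y\in X.\tag{2.2}$$

Write $\operatorname{cov}(S,t)$ for the least number of sets of diameter at most $t$ that cover $S$.

**Lemma 2.1.** *Let $X$ be proximally smooth of radius $1$, with $\dim X\le m$.*

1. *If $S\subset X$ has diameter at most $t\le1/4$, then $\operatorname{cov}(S,\varepsilon)\le C(t/\varepsilon)^C$ for $\varepsilon\le t$, where $C=C(m)$.*
2. $\liminf_{t\downarrow0}t^{m+1}\operatorname{cov}(X,t)=0$.

**Proof.** By (2.2), $S$ is within $t^2/2$ of a ball of radius $t$ and dimension at most $m$. Hence $\operatorname{cov}(S,\varepsilon+t^2)\le C(t/\varepsilon)^m$. Iterating with $\varepsilon=t/4$ gives part 1. Taking $\varepsilon=t^2$ gives $\operatorname{cov}(X,2t^2)\le Ct^{-m}\operatorname{cov}(X,t)$. Along $t_0=1/4$, $t_{j+1}=2t_j^2$, we get $\operatorname{cov}(X,t_j)=O(C^jt_j^{-m})$, which implies part 2. □

Let $\xi=(\xi_i)$ be a sequence of independent standard normal variables. We call $X$ a *GC set* if $\langle\xi,x\rangle=\sum\xi_ix_i$ converges uniformly on $X$ almost surely. This is equivalent to sample continuity of the process [1, Chapter 3].

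If $S$ lies in the ball of radius $t$ about $0$ and $Z=\sup_{v\in S}|\langle\xi,v\rangle|$, the Dudley and Borell–TIS inequalities [1, Chapters 1 and 2] state that

$$\mathbb EZ\le C\int_0^t\sqrt{\log(2\operatorname{cov}(S,\varepsilon))}\,d\varepsilon,\qquad \mathbb P(Z>\mathbb EZ+ut)\le e^{-u^2/2}\quad(u\ge0).\tag{2.3}$$

A finite integral implies sample continuity. Hence every compact proximally smooth set of finite dimension is a GC set. We also use the Cameron–Martin formula

$$\mathbb EF(\xi)=\mathbb E\big[F(\xi+v)e^{-\langle\xi,v\rangle-|v|^2/2}\big],\qquad v\in H.$$

For a GC set $X$ and $\lambda>0$, the function

$$f(x)=\langle\xi,x\rangle-\lambda|x|^2/2$$

almost surely has a unique maximizer $x_\lambda$ on $X$ [11, Lemma 2.6]. The *Gaussian tube measure* is the finite Borel measure on $\Omega=H\times\mathbb R^{\mathbb N}$ given by

$$T_\lambda(G)=\mathbb E\big[1_G(x_\lambda,\xi-\lambda x_\lambda)\,e^{\lambda f(x_\lambda)}\big].$$

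Replacing $X$ by $X/r$ amounts to replacing $\lambda$ by $r\lambda$. For $\nu=\xi-\lambda x$ one has

$$f(y)-f(x)=\langle\nu,y-x\rangle-\lambda|y-x|^2/2.\tag{2.4}$$

**Lemma 2.2.**

1. *If $X$ is as in Lemma 2.1, then $T_\lambda(\Omega)\le C(m)\operatorname{cov}(X,\min\{1/4,1/\lambda\})$.*
2. *Suppose $X_j\to X$ in the Hausdorff metric, all these sets being compact and proximally smooth, with a common radius and a common bound on dimension. Then their tube measures converge weakly for each $\lambda$.*

**Proof.** Let $S$ be a member of the cover in part 1, and let $x_0\in S$. The Cameron–Martin formula gives

$$\mathbb E\sup_Se^{\lambda f}\le\mathbb E\sup_{x\in S}e^{\lambda\langle\xi,x-x_0\rangle}.$$

This is at most $C(m)$ by (2.3) and Lemma 2.1. Summing over $S$ proves part 1.

For part 2, let $\delta_j\to0$ be positive upper bounds for the Hausdorff distances, and put

$$S_j=\{x-y:\ x,y\in X\cup X_j,\ |x-y|\le2\delta_j\},\qquad Z_j=\sup_{v\in S_j}|\langle\xi,v\rangle|.$$

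Since $\operatorname{cov}(S_j,\varepsilon)\le C\varepsilon^{-C}$ for $\varepsilon\le1$, uniformly in $j$, (2.3) gives

$$\mathbb Ee^{cZ_j}\to1\qquad\forall c>0.\tag{2.5}$$

This holds uniformly if $S_j$ is replaced by its image under any orthogonal projection. Along any subsequence on which $Z_j\to0$ almost surely, the maxima of $f$ converge. By uniqueness, so do the maximizers. The weights are uniformly integrable by (2.3). □

## 3. General results

We first prove the tube formula in finite dimensions, with constants that do not involve the ambient dimension.

**Theorem 3.1.** *Let $X$ lie in a finite dimensional subspace and be proximally smooth of radius $1$, with $\dim X\le m$. There are signed measures $\Theta_0,\dots,\Theta_m$ on $\Omega$ such that $\|\Theta_k\|\le C$ and*

$$\Big\|T_\lambda-\sum_{k=0}^m\Big(\frac\lambda{\sqrt{2\pi}}\Big)^k\Theta_k\Big\|\le C(1+\lambda)^Ce^{-\lambda^2/2}\qquad\forall\lambda>0,$$

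*where $C$ depends only on $m$ and $\operatorname{cov}(X,1/4)$.*

The part of $\xi$ orthogonal to the subspace only adds an independent term to $\xi-\lambda x_\lambda$. We may therefore work in $\mathbb R^n$.

As in Zähle [21], we shall integrate over the normal bundle. The next lemma splits off the linear part of each normal cone. For related Lipschitz properties of tangent spaces, see [13].

**Lemma 3.2.** *The set $\{(x,\eta):x\in X,\ \eta\in N(x)\cap E_x\}$ is a countable disjoint union of bi-Lipschitz images $s\mapsto(x(s),\eta(s))$ of Borel sets $S\subset\mathbb R^k$, $k\le m$. On each piece $\dim E_{x(s)}=k$, and there are linear isometries $U(s):\mathbb R^{n-k}\to E_{x(s)}^\perp$ that are Lipschitz functions of $x(s)$.*

**Proof.** Let $X_j$ be the Borel set of $x\in X$ with the following property: for every $0<\delta\le1/j$ and every unit $e\in E_x$, some $y\in X$ satisfies $|y-x|\le\delta$ and $|\langle e,y-x\rangle|\ge\delta/j$. These sets cover $X$, because finitely many tangent vectors span $E_x$.

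Let $x,x'\in X_j$ with $\delta=|x-x'|\le1/j$, and let $\nu\perp E_{x'}$ be a unit vector. Choose $y$ for the direction of $\Pi_x\nu$. By (2.2) at $x'$ we have $|\langle\nu,y-x\rangle|\le5\delta^2/2$. By (2.2) at $x$ it follows that $|\Pi_x\nu|\,\delta/j\le3\delta^2$. Exchanging $x$ and $x'$ gives $\|\Pi_x-\Pi_{x'}\|\le6j|x-x'|$.

Partition $X$ into Borel sets of small diameter, each contained in some $X_j$, on which $\|\Pi_x-\Pi_{x_0}\|\le1/4$ for a fixed $x_0$. Projecting a fixed basis of $E_{x_0}^\perp$ and orthonormalizing gives $U$. Subdivide the pairs further so that $|\eta|\le R$, and put $z=x+\eta/K$ with $K\ge2R$. For two such pairs, $|x-x'|\le2|z-z'|$, and

$$|(I-\Pi_x)(z-z')|\le\tfrac12|x-x'|^2+\frac{6jR}K|x-x'|\le\tfrac14|z-z'|$$

if the diameter is small and $K$ is large. Thus $(x,\eta)\mapsto\Pi_{x_0}z$ is bi-Lipschitz. □

We write $\int ds$ for the sum of the integrals over the sets $S$, with unit mass when $k=0$. The symbol $\gamma$ denotes the standard Gaussian density in the relevant dimension. The pairs $(x,\nu)$ with $\nu\in N(x)$ are parametrized bijectively by

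$$x=x(s),\qquad\nu=\eta(s)+U(s)w,\qquad w\in\mathbb R^{n-k}.$$

Extend $x,\eta,U$ to Lipschitz maps on $\mathbb R^k$. Discard the null set of $s$ where one of them is not differentiable or $S$ does not have density one. The Jacobian of $(s,w)\mapsto\nu+\lambda x$ is

$$J_s(\lambda,w)=\pm\det\big(\Pi_x\,\partial_s(\eta+Uw+\lambda x)\big).\tag{3.1}$$

This $k\times k$ determinant is a polynomial of degree at most $m$ in $(\lambda,w)$. It depends on $w$ only through $P_sw$, where $P_s$ is an orthogonal projection of rank at most $m^2$.

Where $\lambda>|\nu|$, the map has a locally Lipschitz inverse, since $x=p(x+\nu/\lambda)$. So $J_s$ does not vanish on this connected set of $(\lambda,w)$. Choose the sign to make it positive there. Replacing $w$ by $P_sw$ gives

$$J_s(\lambda,w)>0\quad\text{whenever}\quad\lambda>h(s,w):=\big(|\eta|^2+|P_sw|^2\big)^{1/2}.\tag{3.2}$$

Call $(x,\nu)$ *critical* for $\xi$ if $\nu\in N(x)$ and $\nu+\lambda x=\xi$. Since $\gamma(\xi)e^{\lambda f(x)}=\gamma(\nu)$, the area formula yields

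$$R_\lambda(G):=\mathbb E\sum_{\text{critical }(x,\nu)\in G}e^{\lambda f(x)}=\iint1_G\,|J_s(\lambda,w)|\,\gamma(\eta)\gamma(w)\,dw\,ds.\tag{3.3}$$

This measure is finite. Indeed, for $K\ge\lambda$ the pairs with $|\nu|\le K/2$ are also parametrized by $z=x+\nu/K\in\{d_X\le1/2\}$. The map $\nu+\lambda x=Kz-(K-\lambda)p(z)$ has Jacobian at most $(3K)^n$, and the Gaussian weight absorbs this growth.

Let $M_\lambda$ be the signed measure obtained by omitting the absolute value in (3.3). It is a polynomial of degree at most $m$ in $\lambda$, and its coefficients define the $\Theta_k$. By (2.4), $T_\lambda$ is the restriction of $R_\lambda$ to

$$G_\lambda=\{(x,\nu):\langle\nu,y-x\rangle\le\lambda|y-x|^2/2\ \ \forall y\in X\}.$$

Consequently

$$\|T_\lambda-M_\lambda\|\le2R_\lambda(h\ge\lambda)+R_\lambda(G_\lambda^c).\tag{3.4}$$

Morse theory on sets of positive reach is due to Fu [8]. We need the following version.

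**Lemma 3.3.** *Fix $\lambda>0$. For almost every $\xi$, every $a<\min_Xf$ and every $\omega>0$, there is a continuous $g:\mathbb R^n\to\mathbb R$ with these properties.*

1. *The set $\{g\ge a\}$ is compact and lies in $\{d_X<1/2\}$, and $g$ is smooth near it.*
2. *On $X$ we have $|g-f|\le\omega$. If $g(z)\ge a$, then $g\ge g(z)-\omega$ on the segment $[z,p(z)]$.*
3. *The critical points $z$ of $g$ in $\{g\ge a\}$ are nondegenerate, have distinct values, and correspond bijectively to the critical pairs $(x,\nu)$. Here $p(z)=x$, $|g(z)-f(x)|\le\omega$, and $\det(-D^2g(z))$ has the sign of $J_s(\lambda,w)$.*
4. *If $h<\lambda$ at a critical pair, then $z$ is a local maximum.*

**Proof.** For almost every $\xi$ there are finitely many critical pairs, and none has a discarded parameter. For a large integer $K$, put

$$g_0(z)=f(z)-\tfrac12(K-\lambda)d_X(z)^2.$$

The compact sets $\{g_0\ge a-1\}$ shrink to $X$ as $K\to\infty$. This gives part 2 for $g_0$, with room to spare.

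Near $X$ we have $\nabla g_0=\xi-Kz+(K-\lambda)p(z)$. So the critical points are $z=x+\nu/K$, with values $f(x)+|\nu|^2/(2K)$. By the area formula, for almost every $\xi$ and all large integers $K$, the map $p$ is differentiable at these points and $D^2g_0$ is invertible there. The chain rule gives

$$J_s(\mu,w)=K^{-n}\det\big(KI-(K-\mu)Dp(z)\big)\,J_s(K,w)\qquad\forall\mu.$$

At $\mu=\lambda$ the matrix in this formula is $-D^2g_0(z)$, which proves the assertion about signs. If $h<\lambda$, then by (3.2) this symmetric matrix is invertible for $\lambda\le\mu\le K$. It is positive definite at $\mu=K$, and hence at $\mu=\lambda$.

At a critical point $z_0$, the function $g_0$ differs from its quadratic Taylor polynomial by $o(|z-z_0|^2)$, and the gradients differ by $o(|z-z_0|)$. A cutoff on a small ball therefore replaces $g_0$ by that polynomial near $z_0$ without creating critical points. A $C^1$-small smoothing elsewhere, and the addition of small constants near the critical points, produce $g$. □

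**Proof of Theorem 3.1.** Put

$$a(s)=\max_{|\mu|\le1,\ |w|\le1}|J_s(\mu,w)|,\qquad A=\int a(s)\gamma(\eta)\,ds.$$

Each $J_s$ is a polynomial of degree at most $m$ in at most $m^2+1$ variables. Equivalence of norms and Lagrange interpolation give

$$|J_s(\lambda,w)|\le Ca(s)(1+\lambda+|P_sw|)^m\qquad(\lambda>0),\tag{3.5}$$

$$a(s)\le C\sum_{i=1}^{m+1}\int|J_s(i\lambda,w)|\gamma(w)\,dw\qquad(\lambda\ge1),\tag{3.6}$$

with $C$ independent of $\lambda$. Thus $A<\infty$ and $\|R_\lambda\|\le C(1+\lambda)^mA$.

For $0<t\le1$, the maps $s\mapsto(x(s),t\eta(s))$ parametrize the same set as in Lemma 3.2. The corresponding Jacobians are $t^kJ_s(\lambda/t,w/t)$. Applying (3.3) and (3.6) to this parametrization gives

$$\int a(s)\gamma(t\eta)\,ds\le Ct^{-m}\sum_{i=1}^{m+1}\|R_i\|\le Ct^{-m}A.\tag{3.7}$$

Let $\lambda\ge16$. Call a set *negligible* if its $R_\lambda$-measure is at most $CA\lambda^Ce^{-\lambda^2/2}$. A union of $C\lambda^C$ negligible sets is negligible. There are two basic examples.

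(i) Let $P_s'$ project onto a subspace of dimension at most $m^2+1$ containing the range of $P_s$, and put $h'^2=|\eta|^2+|P'_sw|^2$. Then $\{h'\ge\lambda-1/\lambda\}$ is negligible. Indeed, with $t=1/\lambda$, on this set

$$(1+\lambda+h')^m\le C\lambda^me^{t^2h'^2/2}\le C\lambda^me^{-\lambda^2/2}e^{(1-t^2)h'^2/2}.$$

Insert this in (3.5) and (3.3). Integration in $w$ gives a factor at most $t^{-m^2-1}$, and (3.7) bounds the integral in $s$.

(ii) A set whose $w$-sections have Gaussian measure at most $Ce^{-\lambda^2}$ is negligible, by (3.5) and the Cauchy–Schwarz inequality.

In particular, $\{h\ge\lambda\}$ is negligible.

**Claim 3.4.** *The set $G_\lambda^c$ is negligible.*

We may restrict to $h<\lambda$, so that $|\eta|<\lambda$. Put $\delta=\lambda^{-3}$. A pair outside $G_\lambda$ admits $y\in X$ with $\langle\nu,y-x\rangle>\lambda|y-x|^2/2$.

Suppose first that $|y-x|\ge\delta$. With $u_y=2(y-x)/|y-x|^2$, the inequality reads $\langle\nu,u_y\rangle>\lambda$. Partition $X$ into $C\lambda^C$ cells of diameter at most $\lambda^{-9}$, and mark a point $y_0$ in each. It suffices to treat one cell containing $y$.

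On this cell, $y\mapsto u_y$ is Lipschitz of rank $8\lambda^6$. Hence $|\langle\eta,u_y-u_{y_0}\rangle|\le1/(2\lambda)$. By (2.3), Lemma 2.1 and (ii), outside a negligible set we also have $|\langle Uw,u_y-u_{y_0}\rangle|\le1/(2\lambda)$ throughout the cell.

Let $P'_s$ project onto the span of $U^*u_{y_0}$ and the range of $P_s$. Since $\eta+UP_s'w\in N(x)$, (2.1) gives

$$\lambda-1/\lambda<\langle\nu,u_{y_0}\rangle=\langle\eta+UP'_sw,u_{y_0}\rangle\le h'.$$

By (i), these pairs are negligible.

Now suppose $|y-x|<\delta$. By (2.3) and (ii) again, we may assume that $|\langle\nu,y'-x\rangle|\le1/(2\lambda)$ for all $y'\in X$ within $2\delta$ of $x$. Let $G$ be the set of pairs that remain. If a pair in $G$ is critical, the projection of $[x,y]$ onto $X$ joins $x$ to a point where $f$ is larger. Along this path $f\ge f(x)-1/\lambda$.

Take $g$ from Lemma 3.3, with $a<\min_X f-1$ and $\omega$ small, and let the level $t$ decrease. A component of $\{g\ge t\}$ is born at each local maximum. Components merge only at the other critical points, with at most one merger at each. At a merger, declare the component with the lower maximum dead; this is the elder rule [6].

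A critical pair $(x,\nu)\in G$ gives a local maximum whose component dies at a level at least $f(x)-1/\lambda-2\omega$. We thus assign to it, injectively, a critical pair $(x',\nu')$ with $h\ge\lambda$ and $f(x')\ge f(x)-2/\lambda$. By (3.3),

$$R_\lambda(G)\le e^2R_\lambda(h\ge\lambda).$$

This proves the claim.

Finally, (3.6) and the claim give

$$A\le C\sum_{i=1}^{m+1}T_{i\lambda}(\Omega)+CA\lambda^Ce^{-\lambda^2/2}.$$

Choose $\lambda$ so that the last term is at most $A/2$. Lemma 2.2 then gives $A\le C$, and so $\|\Theta_k\|\le C$. The required estimate follows from (3.4) for $\lambda\ge16$, and from boundedness of both terms for $\lambda<16$. □

To reach Hilbert space we need finite dimensional approximations of $X$. Orthogonal projections of $X$ need not be proximally smooth, and finite dimensional sections of its tubes have unbounded dimension. We use barycenters instead. The least variance of a measure with barycenter $y$ is a convex function minus $|y|^2$. The construction is thus in the spirit of the link between such functions and proximally smooth sets in [3] and [5, Section 5].

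**Theorem 3.5.** *Let $X\subset H$ be proximally smooth of radius $1$, with $\dim X\le m$, and let $0<\varepsilon<1$. There is $D=D(m,\varepsilon)$ such that $X$ is a Hausdorff limit of compact sets $Y$, each of which lies in a finite dimensional subspace, has $\dim Y\le D$, and is proximally smooth of radius $1-\varepsilon$.*

**Proof.** Put $L=10/\sqrt\varepsilon$. We choose small positive numbers $\alpha,\beta,\delta$ in this order, with $\alpha$ and $\beta$ depending only on $m$ and $\varepsilon$.

Let $\{x_i\}$ be a maximal $\alpha\delta$-separated subset of $X$. By (2.2), there are finite sets $A_i\subset x_i+E_{x_i}$ within Hausdorff distance $\alpha^2\delta^2$ of $X\cap\bar B(x_i,\alpha\delta)$. Let $\mathcal A$ be their disjoint union. For a probability measure $\pi$ on $\mathcal A$, let $b(\pi)$ be its barycenter and $V(\pi)=\int|a-b(\pi)|^2d\pi$ its variance. Then

$$V(\pi)\le v\delta^2,\ v\le2\quad\Longrightarrow\quad d_X(b(\pi))\le(v/2+\alpha)\delta^2.\tag{3.8}$$

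Indeed, for a measure on $X$ of small variance $V$, the distance $d=d_X(b)$ satisfies $d^2\le V$. Integrating (2.1) at $p(b)$ gives $2d\le V+d^2$, and hence $2d\le V+V^2$. Moving the atoms of $\pi$ to $X$ yields (3.8).

Define

$$\psi_i(y)=2\exp\Big(-\alpha\sqrt{1+|y-x_i|^2/\delta^2}\Big),\qquad\varphi_i=(\psi_i-\beta)_+^2.$$

Call $\pi$ *admissible* if

$$V(\pi)\le\delta^2\quad\text{and}\quad\pi(A_i)\le\varphi_i(b(\pi))\quad\forall i.$$

Let $Y$ be the compact set of barycenters of admissible measures. Since $\varphi_i>1$ on $\bar B(x_i,\delta)$, every Dirac mass is admissible. By (3.8), the Hausdorff distance between $Y$ and $X$ is at most $\delta^2$.

Put $I(y)=\{i:\psi_i(y)\ge\beta/2\}$ and $R=\alpha^{-1}\log(4/\beta)$. If $i\in I(y)$, then $|x_i-y|\le R\delta$. So $\#I(y)\le C(R/\alpha)^C$ by Lemma 2.1, and we can fix $\beta$ with $\beta^2R^2\#I(y)\le1$ for all $y$.

On $\bar B(y,L\delta)$ we have $\psi_i\le2\psi_i(y)$. Thus $\varphi_i$ vanishes there unless $i\in I(y)$. Locally $Y$ therefore lies in the span of boundedly many planes $x_i+E_{x_i}$, which gives $D$. Direct differentiation shows that, on the same ball,

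$$\operatorname{Lip}\nabla\varphi_i\le B_i:=24\alpha\psi_i(y)^2/\delta^2,\qquad|\nabla\varphi_i(y)|\le\delta B_i/12.\tag{3.9}$$

It remains to prove uniqueness of closest points. Suppose that $d_Y(z)<1-\varepsilon$ and that $z$ has distinct closest points $y=b(\pi)$ and $y'=b(\pi')$, with $\pi,\pi'$ admissible. Put $\ell=|y-y'|$. By (2.1),

$$|z-x|^2\ge d_X(z)^2+(1-d_X(z))|x-p(z)|^2\qquad\forall x\in X.$$

Applying this to points of $X$ within $\delta^2$ of $y$ and $y'$ gives $\ell\le L\delta$. We shall move $\pi$ toward $\pi'$ while preserving the constraints.

Call $i$ *active* if $\pi(A_i)=\varphi_i(y)$. Define a measure $\rho\ge0$, carried by the active $A_i$, as follows.

- If $\pi(A_i)>0$, then $\rho|A_i$ is the multiple of $\pi|A_i$ with mass $B_i\ell^2$.
- If $\pi(A_i)=0$, then $\rho|A_i=\pi'|A_i$. Its mass is at most $\varphi_i(y')\le B_i\ell^2/2$.

Only indices in $I(y)$ contribute. For active $i$ we have $\psi_i(y)^2\le2\pi(A_i)+2\beta^2$. Also $|x_i-y|>\delta$, so $|a-y|$ is within a factor $2$ of $|x_i-y|$ for $a\in A_i$. The bound on $V(\pi)$ and the choice of $\beta$ now give

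$$\int(|a-y|^2+\delta^2)\,d\rho\le c\alpha\ell^2,\tag{3.10}$$

with an absolute constant $c\ge4$.

Put $\kappa=(1+2c\alpha)\ell^2/\delta^2$. Let $q$ be the barycenter of the probability measure $(1-\|\rho\|/\kappa)\pi+\rho/\kappa$. By (3.10), its variance is at most $(1+c\alpha)\delta^2$, and $|q-y|\le c\alpha\delta/2$. By (3.8), there is $a_0\in\mathcal A$ with $|a_0-q|\le(\frac12+c\alpha)\delta^2$. Then $|a_0-y|\le c\alpha\delta$, so $a_0$ belongs to an inactive $A_i$.

Set

$$\mu=\pi'-\pi-(\rho-\|\rho\|\pi)+\kappa(\mathbf 1_{a_0}-\pi),$$

where $\mathbf 1_{a_0}$ is the Dirac mass. For small $\theta>0$, the measure $\pi_\theta=\pi+\theta\mu$ is a probability measure, and

$$b(\pi_\theta)=y+\theta(y'-y+e),\qquad e=\kappa(a_0-q),\qquad|e|\le\tfrac12(1+2c\alpha)^2\ell^2\le\ell^2.$$

We check the constraints that hold with equality at $\theta=0$. If $V(\pi)=\delta^2$, the derivative of $V(\pi_\theta)$ at $0$ is

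$$\int|a-y|^2d\mu\le\ell^2\big[1+c\alpha-(1+2c\alpha)(1-c^2\alpha^2)\big]<0.$$

If $i$ is active and $\pi(A_i)>0$, then by (3.9) the derivative of $\pi_\theta(A_i)-\varphi_i(b(\pi_\theta))$ is at most $B_i\ell^2(\frac12-1+\frac\delta{12})<0$. If $i$ is active and $\pi(A_i)=0$, then $\pi_\theta(A_i)=0$. Hence $\pi_\theta$ is admissible for small $\theta$.

Since $y$ is closest to $z$, we obtain $\langle z-y,y'-y+e\rangle\le0$. But $\langle z-y,y'-y\rangle=\ell^2/2$. Therefore $1\le(1-\varepsilon)(1+2c\alpha)^2$, which is false for small $\alpha$. So $Y$ is proximally smooth of radius $1-\varepsilon$. Letting $\delta\downarrow0$ completes the proof. □

## 4. The tube formula

The following is our main result.

**Theorem 4.1.** *Let $X\subset H$ be a compact GC set, let $r>0$, and let $m\ge0$ be an integer. The following are equivalent:*

(a) *$X$ is proximally smooth of radius $r$, and $\dim X\le m$.*

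(b) *There are finite signed measures $\Theta_0,\dots,\Theta_m$ on $\Omega$ such that, for every $r'\in(0,r)$,*

$$\Big\|T_\lambda-\sum_{k=0}^m\Big(\frac\lambda{\sqrt{2\pi}}\Big)^k\Theta_k\Big\|=O\big(e^{-r'^2\lambda^2/2}\big)\qquad(\lambda\to\infty).\tag{4.1}$$

*The measures $\Theta_k$ are then unique, and $\|\Theta_k\|\le Cr^k$, where $C$ depends only on $m$ and $\operatorname{cov}(X,r/4)$. The constant in (4.1) depends only on these quantities and on $r'/r$.*

**Remark 4.2.** The GC hypothesis only serves to define $T_\lambda$. It holds for every compact set satisfying (a).

**Proof of the theorem.**

(a) $\Longrightarrow$ (b):

Rescale so that $r=1$. Let $0<\varepsilon\le1/2$, and take $Y_j\to X$ as in Theorem 3.5. By Theorem 3.1, their tube measures satisfy

$$\|T^j_\lambda-M^j_\lambda\|\le C(1+\lambda)^Ce^{-(1-\varepsilon)^2\lambda^2/2}.\tag{4.2}$$

Here $M^j_\lambda$ is a polynomial of degree at most $D$, with coefficients satisfying $\|\Theta^j_k\|\le C$. For large $j$, the constant depends only on $m$, $\varepsilon$ and $\operatorname{cov}(X,1/4)$.

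Lagrange interpolation gives numbers $c_{ki}$ such that $\Theta^j_k=\lambda^{-k}\sum_{i=1}^{D+1}c_{ki}M^j_{i\lambda}$. Put

$$\Theta^j_k(\lambda)=\lambda^{-k}\sum_ic_{ki}T^j_{i\lambda},\qquad\Theta_k(\lambda)=\lambda^{-k}\sum_ic_{ki}T_{i\lambda}.$$

As $\lambda\to\infty$, we have $\Theta^j_k(\lambda)\to\Theta_k^j$ in norm, uniformly in $j$. For fixed $\lambda$, Lemma 2.2 gives $\Theta^j_k(\lambda)\to\Theta_k(\lambda)$ weakly.

Total variation is weakly lower semicontinuous. Hence $\Theta_k(\lambda)$ is Cauchy in norm as $\lambda\to\infty$, and its limit $\Theta_k$ is the weak limit of the $\Theta^j_k$. Both (4.2) and the bounds on the coefficients pass to the limit.

A polynomial that tends to zero at infinity vanishes. So the $\Theta_k$ are unique and do not depend on $\varepsilon$. Finally, $\liminf_{\lambda\to\infty}\lambda^{-m-1}\|T_\lambda\|=0$ by Lemmas 2.1 and 2.2. Thus $\Theta_k=0$ for $k>m$.

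(b) $\Longrightarrow$ (a):

Suppose that $X$ contains $n$ points at mutual distances at least $t$. Applying the Cameron–Martin formula at each of them, and using (2.4), gives

$$T_\lambda(\Omega)\ge n\big(1-ne^{-\lambda^2t^2/8}\big).$$

Take $\lambda=t^{-1}\sqrt{8\log2n}$. For small $t$, (b) yields $n\le Ct^{-m}(\log2n)^{m/2}$. Hence $\dim X\le m$.

Suppose now that (2.1) fails. Then there are $x,y\in X$ and $\zeta\in N(x)$ with $|\zeta|<r$ and $\langle\zeta,y-x\rangle>|y-x|^2/2$. Fix $K>1$ such that $x$ is the unique closest point to $x+\zeta/K$. Fix $\theta<1$ and $r'<r$ with $|\zeta|<\theta r'$.

Let $B_\lambda$ be the Borel set of $(x',\nu)\in X\times\mathbb R^{\mathbb N}$ such that the series $\langle\nu,\cdot\rangle$ converges uniformly on $X$ and

$$\langle\nu,y-x'\rangle>\lambda|y-x'|^2/2.$$

By (2.4), $T_\mu(B_\lambda)=0$ for $\mu\le\lambda$. The polynomial in (4.1), evaluated on $B_\lambda$, is therefore $O(e^{-\theta^2r'^2\lambda^2/2})$ throughout $[\theta\lambda,\lambda]$. Its degree is at most $m$, so a bound of the same form holds at $K\lambda$. Consequently

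$$T_{K\lambda}(B_\lambda)=O\big(e^{-\theta^2r'^2\lambda^2/2}\big).\tag{4.3}$$

For a lower bound, apply the Cameron–Martin formula to $T_{K\lambda}$ with the shift $v=\lambda(Kx+\zeta)$. Up to a constant, the function being maximized becomes

$$x'\longmapsto\langle\xi,x'\rangle-\tfrac12K\lambda|x'-x-\zeta/K|^2.$$

Choose $c$ such that $|\langle\xi,\cdot\rangle|\le c$ on $X\cup\{\zeta\}$ with probability at least $1/2$. On this event, the maximizer $x'$ tends to $x$ uniformly as $\lambda\to\infty$, by compactness. Its normal vector is $\xi+\lambda\zeta+K\lambda(x-x')$. So the pair belongs to $B_\lambda$ for large $\lambda$.

The weight at $x'$ is at least the weight at $x$. Multiplied by the Cameron–Martin density, the latter equals $\exp(-\lambda\langle\xi,\zeta\rangle-\lambda^2|\zeta|^2/2)$. Hence

$$T_{K\lambda}(B_\lambda)\ge\tfrac12e^{-c\lambda-\lambda^2|\zeta|^2/2},$$

which contradicts (4.3). □

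We define the *curvature measures* of $X$ by $\Phi_k(X,B)=\Theta_k(B\times\mathbb R^{\mathbb N})$, and write $\Phi_k(X)=\Phi_k(X,X)$. They depend only on the law of the process on $X$, and so not on the choice of basis.

**Corollary 4.3.** *Let $X$ be compact, proximally smooth and of finite dimension.*

1. *If $X\subset\mathbb R^n$, the $\Phi_k$ are Federer's curvature measures.*
2. *If $X_j\to X$ as in part 2 of Lemma 2.2, then $\Phi_k(X_j,\cdot)\to\Phi_k(X,\cdot)$ weakly.*
3. *The Gauss–Bonnet formula $\Phi_0(X)=\chi(X)$ holds.*
4. *Let $\Delta(\lambda)$ be the left side of (4.1), and let $r_0\le\infty$ be the supremum of the radii of proximal smoothness. Then $\limsup_{\lambda\to\infty}\lambda^{-2}\log\Delta(\lambda)=-r_0^2/2$.*

**Proof.** Part 1 follows by inserting (1.1) into (1.2), since for fixed $n$ the points outside the tube contribute $o(1)$. Part 2 follows from the interpolation argument above.

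For part 3, take $Y_j$ from Theorem 3.5. For large $j$, the projections $p_{Y_j}$ and $p_X$ are inverse homotopy equivalences between $X$ and $Y_j$; the homotopies are projections of segments. Now use part 2 and Federer's identity $\Phi_0(Y_j)=\chi(Y_j)$ [7, Theorem 5.19].

Part 4 combines the two implications of Theorem 4.1. □

**Remark 4.4.** The bound on $\|\Theta_k\|$ must depend on $m$. Consider

$$X=\{(t,y)\in[0,1]\times\mathbb R^n:\ |y|\le\delta^2(2+\sin(t/\delta))\}.$$

The midpoint of two of its points at distance $\ell$ is within $\ell^2/8$ of $X$. This excludes two closest points at a distance less than $1$, so $X$ is proximally smooth of radius $1$. As $\delta\downarrow0$, it tends to a segment. However, the variation of $\Phi_0$ on its lateral boundary is the normalized total absolute curvature. This tends to $(2/\pi)|S^{n-1}|/|S^n|$, which is of order $\sqrt n$.

## 5. Connection to Euler characteristics and Gaussian maxima

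The total mass of $T_\lambda$ is the expected integral of $\lambda e^{\lambda t}$ over the levels $t$ at which

$$X^t=\{x\in X:f(x)>t\}$$

is nonempty. If each level is weighted by the Euler characteristic of $X^t$, the error in (4.1) disappears. In $\mathbb R^n$, the set $X^t$ is the intersection of $X$ with a random ball, so this is a kinematic formula. Homology below is singular, with real coefficients.

**Theorem 5.1.** *Let $X\subset H$ be compact and proximally smooth, with $\dim X\le m$, and let $\lambda>0$. For almost every $(t,\xi)$, the homology of $X^t$ is finite dimensional. Moreover*

$$\mathbb E\int_{\mathbb R}\chi(X^t)\,\lambda e^{\lambda t}\,dt=\sum_{k=0}^m\Big(\frac\lambda{\sqrt{2\pi}}\Big)^k\Phi_k(X),\tag{5.1}$$

*and the left side converges absolutely.*

**Proof.** Rescale so that $X$ has radius $2$, and take approximations $Y_j$ of radius $1$ from Theorem 3.5. With $\delta_j$ and $Z_j$ as in Lemma 2.2, put $\omega_j=Z_j+c\delta_j$. Choose $c>0$ so that $|f(x)-f(y)|\le\omega_j$ whenever $x,y\in X\cup Y_j$ and $|x-y|\le2\delta_j$.

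Counting the critical pairs of $Y_j$, define

$$c_j(t)=\#\{f(x)>t\},\qquad\chi_j(t)=\sum_{f(x)>t}\operatorname{sign}J,\qquad n_j(t)=\#\{|f(x)-t|\le4\omega_j\}.$$

Let $\sigma$ be the measure $\lambda e^{\lambda t}dt\otimes\mathbb P$. By (3.3), the integrals $\int c_j\,d\sigma=\|R^j_\lambda\|$ are bounded. Likewise $\int\chi_j\,d\sigma=M^j_\lambda(\Omega)$, which tends to the right side of (5.1). Also

$$\int n_j\,d\sigma=\int2\sinh\big(4\lambda\,\omega_j(\nu+\lambda x)\big)\,dR^j_\lambda\longrightarrow0.\tag{5.2}$$

To verify the limit, fix $s$ and restore the coordinates orthogonal to the span of $Y_j$. Under the Gaussian factor in (3.3), $\nu-\eta$ has the law of $(I-\Pi_x)\xi$. Furthermore

$$\omega_j(\nu+\lambda x)\le Z_j(\nu-\eta)+C\delta_j(1+|\eta|).$$

By (2.5), (3.5) and the Cauchy–Schwarz inequality, the integral is at most $o(1)\int a(s)e^{|\eta|}\gamma(\eta)\,ds$. The last integral is bounded by (3.7).

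Pass to a subsequence along which, for almost every $(t,\xi)$, we have $\omega_j\to0$ and $n_j(t)=0$ eventually. By Fatou's lemma, $b=\liminf c_j$ is $\sigma$-integrable. Fix such a point $(t,\xi)$ with $b<\infty$.

Take $g$ from Lemma 3.3 for $Y_j$, with $\omega=\omega_j$ and $a$ sufficiently low, and write $W^u=\{g>u\}$. The map $p_{Y_j}$ sends $X^u$ into $W^{u-3\omega}$. The map $p_Xp_{Y_j}$ sends $W^u$ into $X^{u-3\omega}$. Both compositions are homotopic to the inclusions that lower the level by $6\omega$. The homotopies are given by the segments in part 2 of Lemma 3.3 and by projections of segments of length at most $\delta_j$.

Consider the resulting maps

$$H_*(X^{t+6\omega})\to H_*(W^{t+3\omega})\xrightarrow{\ \iota_j\ }H_*(X^t)\to H_*(W^{t-3\omega}).$$

Classical Morse theory gives three facts.

- The second space has dimension at most $c_j(t)$.
- Its Euler characteristic differs from $\chi_j(t)$ by at most $n_j(t)$.
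- Its map to the fourth space, and hence $\iota_j$, has a kernel of dimension at most $n_j(t)$.

Cycles are compact, so every class in $H_*(X^t)$ comes from $X^{t+6\omega_j}$ for large $j$. It follows that $\dim H_*(X^t)\le b$, and that $\iota_j$ is eventually an isomorphism. Thus $\chi_j(t)\to\chi(X^t)$.

The same facts give $|\chi_j|\le b+2n_j$. By (5.2) and dominated convergence, $\chi_j\to\chi(X^t)$ in $L^1(\sigma)$. This proves (5.1). □

A centered Gaussian process of unit variance can be identified with a subset of the unit sphere of the Hilbert space spanned by its variables. Let $\phi$ be the standard normal density and $He_k$ the monic Hermite polynomials for $\phi$. Put

$$\rho_k(u)=(2\pi)^{-k/2}\int_u^\infty He_k(v)\phi(v)\,dv.$$

**Theorem 5.2.** *Let $X$ be a compact subset of the unit sphere of $H$, proximally smooth of radius $r\le1$, with $\dim X\le m$. For almost every $u\in\mathbb R$,*

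$$\mathbb E\,\chi\{x\in X:\langle\xi,x\rangle>u\}=\sum_{k=0}^m\Phi_k(X)\rho_k(u).\tag{5.3}$$

*For every $r'\in(0,r)$, as $u\to\infty$,*

$$\mathbb P\Big(\max_{x\in X}\langle\xi,x\rangle\ge u\Big)=\sum_{k=0}^m\Phi_k(X)\rho_k(u)+O\Big(\exp\Big(-\frac{u^2}{2(1-r'^2)}\Big)\Big).\tag{5.4}$$

**Proof.** On the sphere, $f=\langle\xi,\cdot\rangle-\lambda/2$. Also $\int He_k(u)\phi(u-\lambda)\,du=\lambda^k$. By (5.1), the two sides of (5.3) have the same integral against $e^{\lambda u}$ for every $\lambda>0$. Uniqueness of the Laplace transform gives (5.3).

Let $\xi^*$ be the maximum, and define the measure $\mu(du)=\mathbb P(\xi^*\in du)/\phi(u)$. The image of $T_\lambda$ under $(x,\nu)\mapsto\langle\nu,x\rangle$ is $\phi(t)\mu(\lambda+dt)$. Write the image of the polynomial in (4.1) as $\phi(t)Q_\lambda(dt)$.

As $\lambda\to\infty$, the measure $\mu(\lambda+\cdot)-Q_\lambda$ tends to zero on bounded intervals. For fixed $a$, so does $Q_{\lambda+a}-Q_\lambda(a+\cdot)$. This difference is a polynomial in $\lambda$, so it vanishes. Hence $Q_a=Q_0(a+\cdot)$.

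The translates of $Q_0$ thus depend polynomially on $a$, so $Q_0$ has a polynomial density $q$. Comparing total masses gives $q=\sum_k(2\pi)^{-k/2}\Phi_k(X)He_k$. Now (4.1) implies

$$\int\phi(v-\lambda)\,|\mu-q\,dv|(dv)\le Ce^{-r'^2\lambda^2/2}.$$

For $v\ge u$ we have $\phi(v)\le e^{\lambda^2/2-\lambda u}\phi(v-\lambda)$. Taking $\lambda=u/(1-r'^2)$ proves (5.4). □

**Remark 5.3.** For smooth nondegenerate fields on piecewise smooth sets, (5.3) is the formula of [17], [1]. The exponent in (5.4) is then that of [18], the optimal $r$ being the sine of the critical angle of the tube method. Theorem 5.2 needs only compactness, finite dimension and inequality (2.1), all of which are conditions on the covariance.

## References

[1] R. J. Adler and J. E. Taylor: Random Fields and Geometry. Springer, New York, 2007.

[2] J.-M. Azaïs and M. Wschebor: Level Sets and Extrema of Random Processes and Fields. Wiley, Hoboken, 2009.

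[3] V. Bangert: Sets with positive reach. Arch. Math., 38:54–57, 1982.

[4] S. Chevet: Processus gaussiens et volumes mixtes. Z. Wahrsch. Verw. Gebiete, 36:47–65, 1976.

[5] F. H. Clarke, R. J. Stern and P. R. Wolenski: Proximal smoothness and the lower-$C^2$ property. J. Convex Anal., 2:117–144, 1995.

[6] H. Edelsbrunner and J. Harer: Computational Topology: An Introduction. Amer. Math. Soc., Providence, 2010.

[7] H. Federer: Curvature measures. Trans. Amer. Math. Soc., 93:418–491, 1959.

[8] J. H. G. Fu: Curvature measures and generalized Morse theory. J. Differential Geom., 30:619–642, 1989.

[9] H. Hadwiger: Das Wills'sche Funktional. Monatsh. Math., 79:213–221, 1975.

[10] M. Heveling, D. Hug and G. Last: Does polynomial parallel volume imply convexity? Math. Ann., 328:469–479, 2004.

[11] J. Kim and D. Pollard: Cube root asymptotics. Ann. Statist., 18:191–219, 1990.

[12] R. A. Poliquin, R. T. Rockafellar and L. Thibault: Local differentiability of distance functions. Trans. Amer. Math. Soc., 352:5231–5249, 2000.

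[13] J. Rataj and L. Zajíček: On the structure of sets with positive reach. Math. Nachr., 290:1806–1829, 2017.

[14] M. Rmoutil and L. Zajíček: Some remarks on prox-regular sets in Hilbert spaces. arXiv:2612.16616, 2026.

[15] J. Sun: Tail probabilities of the maxima of Gaussian random fields. Ann. Probab., 21:34–71, 1993.

[16] A. Takemura and S. Kuriki: On the equivalence of the tube and Euler characteristic methods for the distribution of the maximum of Gaussian fields over piecewise smooth domains. Ann. Appl. Probab., 12:768–796, 2002.

[17] J. E. Taylor and R. J. Adler: Euler characteristics for Gaussian fields on manifolds. Ann. Probab., 31:533–563, 2003.

[18] J. E. Taylor, A. Takemura and R. J. Adler: Validity of the expected Euler characteristic heuristic. Ann. Probab., 33:1362–1396, 2005.

[19] B. S. Tsirelson: A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location II. Theory Probab. Appl., 30:820–828, 1986.

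[20] R. A. Vitale: The Wills functional and Gaussian processes. Ann. Probab., 24:2172–2178, 1996.

[21] M. Zähle: Integral and current representation of Federer's curvature measures. Arch. Math., 46:557–567, 1986.
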